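\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,algorithm,algorithmic}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}
\newcommand{\cM}{\mathcal{M}}
\newcommand{\opt}{\mathtt{OPT}}
\newcommand{\Base}{\texttt{BLUCB}}
\newcommand{\Par}{\texttt{BLUCB-Parallel}}
\newcommand{\Expl}{\texttt{BLUCB-Explore}}
\newcommand{\Ver}{\texttt{BLUCB-Verify}}
\newcommand{\Single}{\texttt{BLUCB-Single}}

\title{A Short Proof for Combinatorial Pure Exploration\\ with Bottleneck Reward Function}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We revisit fixed-confidence Combinatorial Pure Exploration with the Bottleneck reward function (CPE-B), where the goal is to find, in a given family of sets of arms, the set whose worst arm is best. The main theorem of Du, Kuroki and Chen (2021) bounds the expected sample complexity of their algorithm \Par{}, with no contribution from unnecessary arms to the $\ln\delta^{-1}$ term. We give a short proof of this theorem for the unchanged algorithm and for every $\delta\in(0,1)$. One inequality about pairs of super arms replaces the original case analysis, and the only outside result used is Hoeffding's inequality. The same method shows that a single loop attains the same bound, without the explore-verify-parallel framework or its search oracle.
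\end{abstract}

\section{Introduction}

In the pure exploration version of the multi-armed bandit problem, a learner samples unknown distributions until it can name the best option reliably. Combinatorial Pure Exploration (CPE)~\cite{cpe} takes the options to be sets of base arms, called super arms. Du, Kuroki and Chen~\cite{dkc} introduced CPE-B, in which a super arm is worth the smallest mean among its members, just as a route is only as fast as its slowest link.

A base arm outside the optimal super arm whose mean is at least the optimal value is \emph{unnecessary}: it cannot expose any super arm as sub-optimal. The main result of~\cite{dkc}, its Theorem~2, says that \Par{} does not pay for such arms in the $\ln\delta^{-1}$ term. This is the upper bound that meets their lower bound for small $\delta$, and it is the subject of this paper.

\textbf{Challenges of the analysis.}
The gap $\Delta_e$ of a base arm is defined differently for three types of arms, and super arms may overlap or contain one another. The original proof shows by contradiction that a well-estimated arm is not played. It does so separately for each sub-algorithm and each type of arm, with subcases for the super arm that supplied the arm and for the position of its mean \cite[Lemmas 7--12 of the full version]{dkc}. It then imports a simulation lemma from~\cite{cglqw}.

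\textbf{Contributions.}
Write $w(e)$ for the mean of $e$, $f(M)$ for the value of $M$, and $\opt$ for the optimal value. We observe that \emph{any} two distinct super arms $M,M'$ bound the gaps of all their members:
\[
\Delta_e\le \max\{w(e),\opt\}-\min\{f(M),f(M')\}\qquad(e\in M\cup M').
\]
An algorithm that has not stopped holds two super arms that it cannot yet separate, and for this pair the right side is a few confidence radii.
(i) This yields a direct proof of the main theorem, with one short lemma per sub-algorithm and no distinction between types of arms (Theorem~\ref{thm:main}).
(ii) It also yields the bound for the basic algorithm \Base{} (Theorem~\ref{thm:base}).
(iii) It shows that a four-line algorithm has the same guarantee as \Par{} (Theorem~\ref{thm:single}).
The proofs are in the Appendix. The whole proof of the main theorem consists of Appendices~\ref{apx:common}, \ref{apx:main} and~\ref{apx:tool}.

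\subsection{Related Work}

Theorems~\ref{thm:base} and~\ref{thm:main} and their algorithms are due to Du, Kuroki and Chen~\cite{dkc}, as is the near-bottleneck property that we call (P). We know of no proof of their main theorem other than theirs. Their lower bound and their fixed-budget result are separate statements, which we do not treat.

Disjoint super arms give the maximin problem of Garivier et al.~\cite{gkk}, who adapt LUCB~\cite{lucb}. Kaufmann and Koolen~\cite{kk} and Huang et al.~\cite{huang} treat deeper games. They bound the gap of a sampled leaf by showing that its confidence interval contains the values of its ancestors. We borrow this idea of enclosing a gap in a short interval, and our proof of Theorem~\ref{thm:base} is close to theirs. Wang and Scarlett~\cite{ws} analyze elimination for overlapping groups, with a gap written as a maximum of three terms. These upper bounds charge a $\ln\delta^{-1}$ term to every base arm, so they do not give Theorem~\ref{thm:main}.

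The explore-verify-parallel framework comes from Karnin~\cite{karnin} and Chen et al.~\cite{cglqw}. The geometric sum that ends our main proof is the standard parallel simulation argument, written out in full. Our concentration and counting lemmas are also standard. In Section~\ref{sec:single}, the use of a $\delta$-independent optimistic leader follows Jourdan and Degenne~\cite{jd}, and playing the leader's pessimistic bottleneck is the StableOpt rule~\cite{stableopt,ws}.

\section{Problem Formulation}

There are $n$ base arms. Playing $e\in[n]$ gives an independent $R$-sub-Gaussian sample with unknown mean $w(e)$, where $R>0$. The decision class $\cM$ is a known family of at least two nonempty subsets of $[n]$, so $n\ge2$. For $v\in\mathbb R^n$ put $f(M,v)=\min_{e\in M}v(e)$, and call an arm attaining this minimum a \emph{$v$-bottleneck} of $M$. Write $f(M)=f(M,w)$. As in~\cite{dkc}, $f$ has a unique maximizer $M_*\in\cM$, and $\opt=f(M_*)$. The learner must return $M_*$ with probability at least $1-\delta$.

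A \emph{rival} of $M$ is a super arm that does not contain $M$. Since $M\subseteq M_*$ implies $f(M)\ge\opt$, uniqueness shows that
\begin{equation}\label{eq:rival}
M_*\text{ is a rival of every other super arm.}
\end{equation}
Split the arms outside $M_*$ into $N=\{e\notin M_*:w(e)<\opt\}$ and the unnecessary arms $\tilde N=\{e\notin M_*:w(e)\ge\opt\}$. Let $V=M_*\cup N$.

\begin{definition}[Fixed-confidence Gap~\cite{dkc}]\label{def:gap}
With maxima taken over $M\in\cM$,
\[
\Delta_e=\begin{cases}
w(e)-\max_{M\ne M_*}f(M), & e\in M_*,\\
w(e)-\max_{M\ni e}f(M), & e\in\tilde N,\\
\opt-\max_{M\ni e}f(M), & e\in N.
\end{cases}
\]
\end{definition}
All gaps are positive, and an arm in no super arm has gap $\infty$. Put $H_S=\sum_{e\in S}R^2/\Delta_e^2$ and $H=H_{[n]}=H_V+H_{\tilde N}$.

\section{Algorithms for the Fixed-Confidence Setting}

We first recall the two algorithms of~\cite{dkc} and state their guarantees. We then give the single-loop algorithm.

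Each algorithm is built from \emph{loops}. A loop uses only its own samples. It plays every base arm once and then repeats a step until it returns. The step taken after $t-1$ samples has index $t$. At that step, arm $e$ has been played $T_t(e)$ times and has empirical mean $\hat w_t(e)$. For a level $\eta\in(0,1]$, define\footnote{The pseudo-code of \Base{} in~\cite{dkc} omits the factor $R$, but its analysis includes it.}
\[
r_t^\eta(e)=R\sqrt{\frac{2\ln(4nt^3/\eta)}{T_t(e)}},\qquad
\ell_t^\eta=\hat w_t-r_t^\eta,\qquad u_t^\eta=\hat w_t+r_t^\eta .
\]
We drop $t$ and $\eta$ when they are clear. The \emph{widest} arm of a set is the one with the largest radius, or equivalently the fewest samples. All ties are broken arbitrarily. A super arm $M$ is \emph{certified} if no rival $M'$ of $M$ has $f(M',u)>f(M,\ell)$.

\subsection{Algorithm \Base{}}

Algorithm~\ref{alg:base} compares the pessimistic best super arm with its optimistic best rival.

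\begin{algorithm}[H]
\caption{\Base{}~\cite{dkc}: one step, at level $\delta$}\label{alg:base}
\begin{algorithmic}[1]
\STATE Let $M\in\cM$ maximize $f(\cdot,\ell)$. If $M$ is certified, return it.
\STATE Let $M'$ maximize $f(\cdot,u)$ among the rivals of $M$.
\STATE Let $c,d$ be $\ell$-bottlenecks of $M,M'$ respectively. Play the widest arm of $\{c,d\}$.
\end{algorithmic}
\end{algorithm}

\begin{theorem}[Basic Upper Bound; Theorem 1 of~\cite{dkc}]\label{thm:base}
Let $\delta\in(0,1)$. Outside an event of probability at most $\delta$, \Base{} returns $M_*$ after $O(n+H\ln\frac{n+H}{\delta})$ samples. For $H\ge n$ this is $O(H\ln\frac{nH}{\delta})$.
\end{theorem}

\subsection{Algorithm \Par{} and the Main Theorem}

The improved algorithm calls an offline routine $\mathtt{BottleneckSearch}(\cM,M,v)$. We need only two consequences of its specification \cite[Definition 2]{dkc}. Its output $B\subseteq[n]$ satisfies:
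\begin{itemize}
\item[(B1)] every rival of $M$ has a member in $B$;
\item[(B2)] every member of $B$ is a $v$-bottleneck of some super arm other than $M$.
\end{itemize}

\begin{algorithm}[H]
\caption{\Expl{}~\cite{dkc}: one step, at level $\kappa=0.01$}
\begin{algorithmic}[1]
\STATE Let $M\in\cM$ maximize $f(\cdot,\ell)$. Let $c$ be an $\ell$-bottleneck of $M$, and $L=\ell(c)$.
\STATE Let $B=\mathtt{BottleneckSearch}(\cM,M,\ell)$ and $B'=\{e\in B:2u(e)>L+\ell(e)\}$.
\STATE If $B'=\varnothing$, return $(M,B)$. Otherwise play the widest arm of $B'\cup\{c\}$.
\end{algorithmic}
\end{algorithm}

\begin{algorithm}[H]
\caption{\Ver{}~\cite{dkc} at level $\eta$}
\begin{algorithmic}[1]
\STATE Run \Expl{} to obtain $(\hat M,\hat B)$. Then start a new loop at level $\eta$, whose step is:
\STATE \quad If $\hat M$ is certified, return it.
\STATE \quad Let $c$ be an $\ell$-bottleneck of $\hat M$, and $F=\{e\in\hat B:u(e)>\ell(c)\}$.
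\STATE \quad Play the widest arm of $F\cup\{c\}$.
\end{algorithmic}
\end{algorithm}

\begin{algorithm}[H]
\caption{\Par{}~\cite{dkc}}
\begin{algorithmic}[1]
\STATE For $k=0,1,\dots$, copy $k$ is an independent run of \Ver{} at level $\delta_k=\delta/2^{k+1}$.
\STATE In round $s=1,2,\dots$, give a turn of one sample to each copy $k$ such that $2^k$ divides $s$.
\STATE Return the first answer that any copy returns.
\end{algorithmic}
\end{algorithm}

\begin{theorem}[Main Upper Bound; Theorem 2 of~\cite{dkc}]\label{thm:main}
For every $\delta\in(0,1)$, \Par{} returns $M_*$ with probability at least $1-\delta$. Its expected number of samples is
\begin{equation}\label{eq:bound}
O\Big(n+H_V\ln\frac1\delta+H\ln(n+H)\Big).
\end{equation}
For $H\ge n$ this is
\begin{equation}\label{eq:original}
O\Big(H_V\ln\frac{nH_V}{\delta}+H_{\tilde N}\ln(nH_{\tilde N})\Big).
\end{equation}
The implied constants are absolute, and $0\ln0=0$.
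\end{theorem}

\textbf{Comparison with the original statement.}
Bound~\eqref{eq:original} is exactly the bound of~\cite{dkc}, where it is stated for $\delta<0.01$. The condition $H\ge n$ appears in their proofs, though not in their statements. Some such condition is needed, because initialization costs $n$ samples while the expression in \eqref{eq:original} tends to zero with $R$. Bound~\eqref{eq:bound} holds without it. The expectation is unconditional, so it includes the runs in which confidence intervals fail.

\subsection{Remove the Explore-verify-parallel Framework}\label{sec:single}

To avoid unnecessary arms, it is enough to choose the leader and the rival's bottleneck with intervals that do not depend on $\delta$. Algorithm~\ref{alg:single} uses level $1$ for these choices and level $\delta$ for certification. Both are computed from the same samples.

\begin{algorithm}[H]
\caption{\Single{}: one step, drawing two samples}\label{alg:single}
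\begin{algorithmic}[1]
\STATE Let $M\in\cM$ maximize $f(\cdot,u^1)$. If $M$ is certified at level $\delta$, return it.
\STATE Let $M'$ maximize $f(\cdot,u^\delta)$ among the rivals of $M$.
\STATE Let $a$ be an $\ell^1$-bottleneck of $M$, $c$ an $\ell^\delta$-bottleneck of $M$, and $d$ an $\ell^1$-bottleneck of $M'$.
\STATE Play $a$, and play the widest arm of $\{c,d\}$ (judged at the start of the step).
\end{algorithmic}
\end{algorithm}

\begin{theorem}[Single-loop Upper Bound]\label{thm:single}
Theorem~\ref{thm:main} also holds for \Single{}.
\end{theorem}

\textbf{Time complexity.}
A step of \Single{} makes two calls to the maximization oracle, as a step of \Base{} does. It never calls $\mathtt{BottleneckSearch}$.

\section{Conclusion and Future Work}

Both fixed-confidence upper bounds of~\cite{dkc} follow by applying one inequality to the pair of super arms that prevents stopping. The same inequality shows that one loop suffices for the stronger bound. It would be interesting to extend the two-level sampling rule to deeper minimax trees.

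\appendix
\section*{Appendix}
\section{Proofs for the Fixed-Confidence Setting}

\subsection{Common Lemmas}\label{apx:common}

\begin{lemma}[Pair Inequality]\label{lem:pair}
If $M\ne M'$ are super arms and $e\in M\cup M'$, then
\[
\Delta_e\le\max\{w(e),\opt\}-\min\{f(M),f(M')\}.
\]
\end{lemma}
\begin{proof}
In Definition~\ref{def:gap}, the first term always equals $\max\{w(e),\opt\}$. One of $M,M'$ differs from $M_*$, and one of them contains $e$. So the subtracted maximum always ranges over a family that includes $M$ or $M'$.
\end{proof}

Give each loop its own table of independent rewards, drawn in advance, with one infinite row per base arm. Let $\xi_t^\eta$ be the event that, for all $e\in[n]$ and $1\le s\le t$, the average of the first $s$ entries of row $e$ is within $R\sqrt{2\ln(4nt^3/\eta)/s}$ of $w(e)$. On this event, $\ell_t^\eta\le w\le u_t^\eta$. Let $Z^\eta$ count the indices $t>n$ for which $\xi_t^\eta$ fails.

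\begin{lemma}[Concentration]\label{lem:conc}
We have $\Pr[Z^\eta>0]\le\mathbb E Z^\eta\le\eta/4$. If $Z^\eta=0$, only $M_*$ can be certified at level $\eta$.
\end{lemma}
\begin{proof}
By Hoeffding's inequality, an average of $s$ independent $R$-sub-Gaussian variables deviates from its mean by more than $R\sqrt{2x/s}$ with probability at most $2\exp(-x)$. Hence
\[
\mathbb EZ^\eta\le\sum_{t>n}nt\cdot\frac{2\eta}{4nt^3}\le\frac{\eta}{2n}\le\frac\eta4 .
\]
If $Z^\eta=0$ and $M\ne M_*$, then $f(M_*,u)\ge\opt>f(M,\ell)$, so $M$ is not certified by~\eqref{eq:rival}.
\end{proof}

Call step $t$ \emph{$(S,\eta)$-useful} if it plays an arm $e\in S$ with $\Delta_e\le8r_t^\eta(e)$. Put $m=3072(n+H)$ and
\[
Q(S,\eta)=128H_S\ln\frac{4nm^3}{\eta}=O\Big(H_S\ln\frac{n+H}{\eta}\Big).
\]

\begin{lemma}[Counting]\label{lem:count}
For any $\tau\ge1$, at most $\tau/8+Q(S,\eta)$ steps $t\le\tau$ of a loop are $(S,\eta)$-useful. If every step that does not return draws one sample and is $(S,\eta)$-useful, then the loop draws at most $2n+2Q(S,\eta)$ samples.
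\end{lemma}
\begin{proof}
A useful step $t\le\tau$ plays some $e\in S$ with $1\le T_t(e)\le128R^2\Delta_e^{-2}\ln(4n\tau^3/\eta)$, and it increases this counter. So there are at most $128H_S\ln(4n\tau^3/\eta)$ such steps. The first claim follows from $\ln\tau\le\ln m+\tau/m$ and $384H_S/m\le1/8$. For the second, a loop that draws at least $\tau$ samples has $\tau-n\le\tau/8+Q(S,\eta)$.
\end{proof}

\subsection{Proof for Algorithm \Base{}}

\begin{proof}[Proof of Theorem~\ref{thm:base}]
Assume $Z^\delta=0$. Consider a step that plays $p$, and put $\rho=r(p)$. Since $M$ maximizes $f(\cdot,\ell)$ and is not certified,
\[
\ell(d)\le\ell(c)<f(M',u)\le u(d).
\]
Thus $u(c),u(d)\le\ell(d)+4\rho$, and $f(M),f(M')\ge\ell(d)$. If $M=M_*$, then $\opt\le u(c)$. Otherwise \eqref{eq:rival} gives $\opt\le f(M_*,u)\le f(M',u)\le u(d)$. Lemma~\ref{lem:pair} now gives $\Delta_p\le4\rho$, so the step is $([n],\delta)$-useful. Lemmas~\ref{lem:conc} and~\ref{lem:count} finish the proof.
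\end{proof}

\subsection{Proof for Algorithm \Par{}}\label{apx:main}

We need one lemma for each of the two loops. They are linked by the following property of the output $(\hat M,\hat B)$ of the exploration loop.
\begin{itemize}
\item[(P)] $\hat M=M_*$, and each $d\in\hat B$ lies in a super arm $M'\ne M_*$ with $2w(d)\le\opt+f(M')$.
\end{itemize}

\begin{lemma}[Exploration]\label{lem:explore}
Suppose $\xi_t^\kappa$ holds at step $t$ of \Expl{}. If the step returns, its output satisfies \textup{(P)}. If it plays $p$, then $\Delta_p\le6r(p)$.
\end{lemma}
\begin{proof}
Note that $L\le f(M)\le\opt$. Since $u=\ell+2r$, we can rewrite $B'$ as
\[
B'=\{e\in B:\ell(e)>L-4r(e)\}.
\]
Every $e\in M_*$ has $\ell(e)\ge\opt-2r(e)>L-4r(e)$. So \eqref{eq:rival} and (B1) show that
\begin{equation}\label{eq:meet}
M=M_*\quad\text{or}\quad B'\cap M_*\ne\varnothing .
\end{equation}

If the step returns, then $B'=\varnothing$, so $M=M_*$. By (B2), each $d\in B$ is an $\ell$-bottleneck of some $M'\ne M_*$. Hence $2w(d)\le2u(d)\le L+\ell(d)\le\opt+f(M')$, which is (P).

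If the step plays $p$, put $\rho=r(p)$. Every $e\in B'\cup\{c\}$ is an $\ell$-bottleneck of a super arm, so $\ell(e)\le L$ and $w(e)\le L+2\rho$. This set contains $p$, and it meets $M_*$ by~\eqref{eq:meet}. Therefore
\[
\max\{w(p),\opt\}\le L+2\rho .
\]
Choose $d\in B'$ with $p\in\{c,d\}$, and by (B2) a super arm $M'\ne M$ with $\ell$-bottleneck $d$. Then $p\in M\cup M'$ and
\[
\min\{f(M),f(M')\}\ge\ell(d)>L-4\rho .
\]
Lemma~\ref{lem:pair} gives $\Delta_p\le6\rho$.
\end{proof}

\begin{lemma}[Verification]\label{lem:verify}
Suppose \textup{(P)} holds, and $\xi_t^\eta$ holds at step $t$ of the verification loop. If the step plays $p$, then $p\in V$ and $\Delta_p\le8r(p)$.
\end{lemma}
\begin{proof}
Since $\hat M=M_*$ is not certified, it has a rival all of whose members satisfy $u(e)>\ell(c)$. This rival meets $\hat B$ by (B1), so $F\ne\varnothing$. Choose $d\in F$ with $p\in\{c,d\}$, and take $M'\ni d$ from (P). Then $w(d)<\opt\le w(c)$, so $d\in N$ and $p\in V$. Applying in turn Lemma~\ref{lem:pair} to $M_*$ and $M'$, property (P), $\opt\le w(c)$, and $\ell(c)<u(d)$, we get
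\[
\Delta_p\le w(c)-f(M')\le w(c)+\opt-2w(d)\le2\big(w(c)-w(d)\big)\le4r(c)+4r(d)\le8r(p).\qedhere
\]
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
A copy returns only a certified super arm. By Lemma~\ref{lem:conc}, the probability that some copy returns a wrong answer is at most $\sum_k\delta_k/4\le\delta$.

Call copy $k$ \emph{good} if $Z^\kappa=0$ for its exploration table and $Z^{\delta_k}=0$ for its verification table. These events are independent across copies, and each fails with probability at most $(\kappa+\delta_k)/4\le1/4$. So the least index $K$ of a good copy satisfies $\Pr[K\ge k]\le4^{-k}$.

By Lemmas~\ref{lem:count}--\ref{lem:verify}, a good copy $k$ draws at most $4n+2Q([n],\kappa)+2Q(V,\delta_k)$ samples. Since $Q(V,\delta_k)\le(k+1)Q(V,\delta_0)$, it returns within $(k+1)W$ turns, where
\[
W=1+4n+2Q([n],\kappa)+2Q(V,\delta_0).
\]
The algorithm therefore ends by round $2^K(K+1)W$. The first $s$ rounds draw at most $\sum_k s/2^k=2s$ samples. So the expected number of samples is at most
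\[
\sum_{k\ge0}4^{-k}\cdot2\cdot2^k(k+1)W=8W .
\]
This proves \eqref{eq:bound}, and in particular the algorithm stops almost surely. Lemma~\ref{lem:tool} converts \eqref{eq:bound} into~\eqref{eq:original}.
\end{proof}

\subsection{Proof for Algorithm \Single{}}

\begin{lemma}\label{lem:single}
If $\xi_t^1$ holds and step $t$ of \Single{} does not return, then the step is $([n],1)$-useful or $(V,\delta)$-useful.
\end{lemma}
\begin{proof}
Since $r^1\le r^\delta$, the intervals at both levels contain the means. If $M\ne M_*$, then $\opt\le f(M_*,u^1)\le f(M,u^1)\le u^1(a)$ and $f(M)\ge\ell^1(a)$. Lemma~\ref{lem:pair} for $M$ and $M_*$ gives $\Delta_a\le2r^1(a)$.

If $M=M_*$, let $p$ be the arm played from $\{c,d\}$. Since $f(M')\ge\ell^1(d)$, Lemma~\ref{lem:pair} for $M_*$ and $M'$ gives
\[
\Delta_p\le\max\{w(p),\opt\}-w(d)+2r^1(d).
\]
If $p\in\tilde N$, then $p=d$, and this reads $\Delta_p\le2r^1(p)$. Otherwise $p\in V$. As $M$ is not certified, $\ell^\delta(c)<u^\delta(d)$, so $\opt\le w(c)\le w(d)+4r^\delta(p)$. The display then gives $\Delta_p\le6r^\delta(p)$.
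\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:single}]
By Lemma~\ref{lem:conc}, a wrong answer has probability at most $\delta/4$. Suppose the loop completes $j$ steps without returning, and so has drawn $\tau=n+2j$ samples. Lemmas~\ref{lem:count} and~\ref{lem:single} give
\[
\frac{\tau-n}{2}=j\le Z^1+\frac{\tau}{4}+Q([n],1)+Q(V,\delta).
\]
Hence the total number of samples is at most $2n+4Z^1+4Q([n],1)+4Q(V,\delta)$. Since $\mathbb EZ^1\le1/4$, this proves \eqref{eq:bound} and almost sure termination. Lemma~\ref{lem:tool} again gives~\eqref{eq:original}.
\end{proof}

\section{Technical Tool}\label{apx:tool}

The last lemma puts our bound in the form used in~\cite{dkc}.

\begin{lemma}\label{lem:tool}
If $H\ge n\ge2$, then $n+H\ln(n+H)\le4\big(H_V\ln(nH_V)+H_{\tilde N}\ln(nH_{\tilde N})\big)$.
\end{lemma}
\begin{proof}
The left side is at most $H+H\ln(2H)\le4H\ln H$. Convexity of $x\mapsto x\ln(nx)$ on $[0,\infty)$ gives $H_V\ln(nH_V)+H_{\tilde N}\ln(nH_{\tilde N})\ge H\ln(nH/2)\ge H\ln H$.
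\end{proof}

\end{document}
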